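# Projective Directions in Multi-Index Models: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Akritas (2016), that uniquely defined joint projective directions lie in the index space whenever the covariates are elliptically symmetric, is false as stated. Under its assumptions, a single reflection shows that each orthogonalized direction either lies in the index space or is orthogonal to it in the covariance inner product. The original conclusion follows for normal and multivariate $t$ covariates, and for all elliptical covariates under an asymmetry condition on the regression.

*Keywords:* central mean subspace, elliptical symmetry, joint projective directions, multi-index model, projection pursuit

## 1. Introduction

Let $Y$ be a response with finite variance, let $\mathbf X\in\mathbb R^d$ be a vector of covariates, and suppose that $\mu(\mathbf X)=E(Y|\mathbf X)$ is not constant. In the multi-index (MI) model of order $k$,

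$$\mu(\mathbf X)=g(\mathbf B^T\mathbf X),\tag{1}$$

where $\mathbf B$ is a $d\times k$ matrix of rank $k$. We call its column space $\mathcal M(\mathbf B)$ the index space.

Building on the projection pursuit regression of Friedman and Stuetzle (1981), Akritas (2016) proposed choosing indices one at a time, each giving the best prediction of $Y$ in combination with its predecessors. These *joint projective directions* define his projection pursuit multi-index (PPMI) model. His Theorem 1 asserts that they all belong to $\mathcal M(\mathbf B)$ under the following assumption.

**(A)** Model (1) holds, $\mathbf X$ is elliptically symmetric with positive definite covariance matrix $\boldsymbol\Sigma$, and every projective direction is uniquely defined.

This assertion cannot be proved at full strength, because it is false. Uncorrelated projections of an elliptical vector can be dependent, so a direction outside the index space can be the best predictor. On the unit sphere of $\mathbb R^3$, for instance, the function $X_2^2+X_3^2=1-X_1^2$ is predicted perfectly by $X_1$. Theorem 2 below gives a complete counterexample in which $\mathbf X$ has a density.

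In this paper we give a short proof of a corrected theorem. Under (A) alone, one reflection shows that an orthogonalized direction can leave the index space only by being orthogonal to it. This needs no stochastic representation of $\mathbf X$ and no conditional variance inequalities. We then exclude the orthogonal alternative in three cases, one of which is the normal case treated by Akritas.

## 2. The PPMI Directions under Elliptical Symmetry

For a subspace $V$ of $\mathbb R^d$, let $\mathcal F_V$ be the $\sigma$-field generated by the variables $\mathbf v^T\mathbf X$, $\mathbf v\in V$, and set

$$L(V)=E\big[\{\mu(\mathbf X)-E(\mu(\mathbf X)|\mathcal F_V)\}^2\big].$$

This differs from $E[\{Y-E(Y|\mathcal F_V)\}^2]$ by a constant that does not depend on $V$. Starting from $V_0=\{\mathbf 0\}$, the projective directions are given by

$$\boldsymbol\vartheta_r\in\arg\min_{\mathbf b}L(V_{r-1}+\mathbb R\mathbf b),\qquad V_r=V_{r-1}+\mathbb R\boldsymbol\vartheta_r.\tag{2}$$

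The recursion stops at the first $m$ for which no additional vector lowers $L(V_m)$, and later directions are set to $\mathbf 0$. The directions are *uniquely defined* if, for each $r\le m$, the minimum in (2) is attained and all minimizers give the same $V_r$.

**Remark 2.1.** *Akritas (2016) represents $V_r$ by a vector of the form $\boldsymbol\vartheta_r=(\mathbf 0_{r-1}^T,1,\boldsymbol\theta_r^T)^T$, reordering the covariates if necessary. The conclusion at issue, $V_m\subset\mathcal M(\mathbf B)$, does not depend on the representatives.*

**Definition 1.** The *orthogonalized directions* $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ are obtained from $\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_m$ by Gram–Schmidt orthonormalization in the inner product $\mathbf a^T\boldsymbol\Sigma\mathbf b$. Set

$$T_r=\boldsymbol\xi_r^T(\mathbf X-E\mathbf X),\qquad \mathbf W_r=(T_1,\dots,T_{r-1}),\qquad h_r(\mathbf W_r,T_r)=E(Y|\mathbf W_r,T_r).$$

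We call $h_r$ *even* if $h_r(\mathbf W_r,-T_r)=h_r(\mathbf W_r,T_r)$ almost surely.

The corrected theorem is as follows.

**Theorem 1.** *Assume (A).*

1. *For each $r\le m$, either $\boldsymbol\xi_r\in\mathcal M(\mathbf B)$ or $\mathbf B^T\boldsymbol\Sigma\boldsymbol\xi_r=\mathbf 0$.*
2. *All projective directions lie in $\mathcal M(\mathbf B)$ if, in addition, any one of the following holds:*
   - *(i) $\mathbf X$ is normal;*
   - *(ii) none of $h_1,\dots,h_m$ is even;*
   - *(iii) $\mathbf X$ is multivariate $t$ with $\nu>2$ degrees of freedom.*

The next result shows that some addition to (A) is necessary. Let $\mathbf e_1,\dots,\mathbf e_5$ be the coordinate vectors of $\mathbb R^5$.

**Theorem 2.** *Let $\mathbf X$ be uniform on the unit ball of $\mathbb R^5$, and let*

$$Y=13X_2^2+12X_3^2+11X_4^2+10X_5^2.$$

*Then (A) holds with $\mathbf B=(\mathbf e_2,\dots,\mathbf e_5)$, and $\boldsymbol\vartheta_r=\mathbf e_r$ for $r=1,\dots,5$. In particular, $\boldsymbol\vartheta_1\notin\mathcal M(\mathbf B)$.*

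**Remark 2.2.** *The zero first row of $\mathbf B$ is immaterial. For nonsingular $\mathbf C$, replacing $\mathbf X$ by $(\mathbf C^T)^{-1}\mathbf X$ replaces $\mathbf B$ by $\mathbf C\mathbf B$ and $V_r$ by $\mathbf CV_r$, and gives another counterexample.*

The central mean subspace of Cook and Li (2002), when it exists, is the subspace with $L=0$ that is contained in every subspace with $L=0$. In Theorem 2, $V_m=\mathbb R^5$ is not contained in $\mathcal M(\mathbf B)$. Hence Corollary 2.1 of Akritas (2016), which identifies $V_m$ with the central mean subspace, also fails. It can be repaired by discarding redundant directions.

**Corollary 2.1.** *Assume (A), and let $V^{(r)}$ be the span of the $\boldsymbol\xi_j$ with $j\ne r$. If the central mean subspace exists, it is spanned by those $\boldsymbol\xi_r$ for which $L(V^{(r)})>0$. Under any of (i)–(iii), it exists and equals $V_m$.*

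*Proof.* Let $D=\mu(\mathbf X)-E(\mu(\mathbf X)|\mathcal F_{V_m})$. No vector lowers $L(V_m)$, so $E(D|\mathcal F_{V_m+\mathbb R\mathbf b})=0$, and hence $E(De^{i\mathbf b^T\mathbf X})=0$, for all $\mathbf b$. Since $D$ is a function of $\mathbf X$, uniqueness of Fourier transforms gives $D=0$ almost surely. Thus $L(V_m)=0$.

Theorem 1 applies with $\mathbf B$ a basis of any subspace with $L=0$. Under any of (i)–(iii), every such subspace therefore contains $V_m$, which proves the last assertion. In general, if the central mean subspace $\mathcal S$ exists, then $\mathcal S\subset V_m$, and each $\boldsymbol\xi_r$ lies in $\mathcal S$ or is $\boldsymbol\Sigma$-orthogonal to it. So $\mathcal S$ is spanned by the $\boldsymbol\xi_r$ that it contains. Finally, $\boldsymbol\xi_r\notin\mathcal S$ exactly when $\mathcal S\subset V^{(r)}$, that is, when $L(V^{(r)})=0$. $\square$

## 3. Proofs of Theorems 1 and 2

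**Proof of Theorem 1.** Replacing $\mathbf X$ by $\boldsymbol\Sigma^{-1/2}(\mathbf X-E\mathbf X)$, and each direction $\mathbf b$ by $\boldsymbol\Sigma^{1/2}\mathbf b$, we may take $\mathbf X$ to be spherically symmetric with $\boldsymbol\Sigma=\mathbf I$. Write $\mathcal M=\mathcal M(\mathbf B)$.

*Part 1.* Let $\mathbf Q$ be the reflection that equals $\mathbf I$ on $\mathcal M$ and $-\mathbf I$ on $\mathcal M^\perp$. It preserves both the law of $\mathbf X$ and the function $\mu$, so $L(\mathbf QV)=L(V)$ for every subspace $V$. If $\mathbf QV_{r-1}=V_{r-1}$, then $\mathbf Q\boldsymbol\vartheta_r$ is also a minimizer in (2), and uniqueness gives $\mathbf QV_r=V_r$. By induction, $\mathbf Q$ preserves every $V_r$, and therefore every line $V_r\cap V_{r-1}^\perp=\mathbb R\boldsymbol\xi_r$. Thus $\mathbf Q\boldsymbol\xi_r=\pm\boldsymbol\xi_r$, which says that $\boldsymbol\xi_r\in\mathcal M$ or $\boldsymbol\xi_r\in\mathcal M^\perp$.

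*Part 2.* Suppose the conclusion fails, and let $r$ be the first index with $\boldsymbol\xi_r\notin\mathcal M$. Then $V_{r-1}\subset\mathcal M$ and, by Part 1, $\boldsymbol\xi_r\in\mathcal M^\perp$. Take the columns of $\mathbf B$ to be orthonormal, and set $\mathbf U=\mathbf B^T\mathbf X$. Both $\mu(\mathbf X)$ and $\mathbf W_r$ are functions of $\mathbf U$. Each condition now gives a contradiction.

(i) Here $T_r$ is independent of $\mathbf U$, so $L(V_r)=L(V_{r-1})$, contrary to $r\le m$.

(ii) By spherical symmetry, $(\mathbf U,-T_r)$ has the same law as $(\mathbf U,T_r)$, so $h_r$ is even.

(iii) Let $\mathcal T(n,\nu)$ denote the law of an $N_n(\mathbf 0,\mathbf I)$ vector divided by an independent $\chi_\nu$ variable. Its density is proportional to $(1+\|\mathbf x\|^2)^{-(\nu+n)/2}$. Rescale $\mathbf X$, and with it $\mathbf U$ and the $T_j$, so that $(\mathbf U,T_r)\sim\mathcal T(k+1,\nu)$. The density shows that, given $\mathbf U$,

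$$T_r\big/\sqrt{1+\|\mathbf U\|^2}\ \sim\ \mathcal T(1,\nu+k).$$

Let $(\alpha,\boldsymbol\gamma)\sim\mathcal T(k+1,\nu+k)$ be independent of $\mathbf X$, with $\alpha$ scalar. Its projection on any unit vector has law $\mathcal T(1,\nu+k)$. Hence $(\mathbf U,\alpha+\boldsymbol\gamma^T\mathbf U)$ has the same law as $(\mathbf U,T_r)$, and

$$L(V_r)=E\big[\{\mu(\mathbf X)-h_r(\mathbf W_r,\alpha+\boldsymbol\gamma^T\mathbf U)\}^2\big].$$

By Fubini's theorem, some fixed value $(a,\mathbf c)$ of $(\alpha,\boldsymbol\gamma)$ does at least as well as this average:

$$L(V_r)\ge E\big[\{\mu(\mathbf X)-h_r(\mathbf W_r,a+\mathbf c^T\mathbf U)\}^2\big]\ge L(V_{r-1}+\mathbb R\,\mathbf B\mathbf c).$$

So $\mathbf B\mathbf c\in\mathcal M$ is a minimizer in (2). Uniqueness gives $V_r\subset\mathcal M$, contrary to the choice of $r$. $\square$

**Proof of Theorem 2.** Model (1) holds, and $\mathbf X$ is spherically symmetric with covariance matrix $\mathbf I/7$. It remains to find the directions and check their uniqueness. Write $Y=\mathbf X^T\mathbf A\mathbf X$, where

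$$\mathbf A=\operatorname{diag}(a_1,\dots,a_5)=\operatorname{diag}(0,13,12,11,10).$$

Fix $r\le5$, and suppose that $V_{r-1}$ is spanned by $\mathbf e_1,\dots,\mathbf e_{r-1}$. In (2) it suffices to consider unit vectors $\mathbf b$ in the span of $\mathbf e_r,\dots,\mathbf e_5$. Set

$$\mathbf W=(X_1,\dots,X_{r-1}),\qquad T=\mathbf b^T\mathbf X,\qquad q=\mathbf b^T\mathbf A\mathbf b,\qquad \tau_r=a_r+\dots+a_5.$$

Complete $\mathbf b$ to an orthonormal basis of that span. Given $(\mathbf W,T)$, the coordinates of $\mathbf X$ along the $5-r$ added vectors are uniform on a centered ball of squared radius $1-\|\mathbf W\|^2-T^2$. They have mean zero and are uncorrelated, with common variance $(1-\|\mathbf W\|^2-T^2)/(7-r)$. The corresponding diagonal entries of $\mathbf A$ sum to $\tau_r-q$. Therefore

$$E(Y|\mathbf W,T)=\sum_{j<r}a_jX_j^2+qT^2+(\tau_r-q)\frac{1-\|\mathbf W\|^2-T^2}{7-r},$$

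where the last term is zero if $r=5$. Since $(\mathbf W,T)$ has the same law as $(\mathbf W,X_r)$,

$$L(V_{r-1})-L(V_{r-1}+\mathbb R\mathbf b)=E\big[\operatorname{Var}\{E(Y|\mathbf W,T)\,|\,\mathbf W\}\big]=c_r\{(8-r)q-\tau_r\}^2,\tag{3}$$

where $c_r=E[\operatorname{Var}(X_r^2|\mathbf W)]/(7-r)^2$ is positive and does not depend on $\mathbf b$. The possible values are as follows.

| $r$ | Range of $q$ | $(8-r)q-\tau_r$ | Its range | $q$ maximizing (3) |
|---|---|---|---|---|
| 1 | $[0,13]$ | $7q-46$ | $[-46,45]$ | $0$ |
| 2 | $[10,13]$ | $6q-46$ | $[14,32]$ | $13$ |
| 3 | $[10,12]$ | $5q-33$ | $[17,27]$ | $12$ |
| 4 | $[10,11]$ | $4q-21$ | $[19,23]$ | $11$ |
| 5 | $\{10\}$ | $3q-10$ | $\{20\}$ | $10$ |

In every row, the maximum of (3) is positive and is attained only at $q=a_r$. Because $a_r$ is the smallest or the largest of the distinct numbers $a_r,\dots,a_5$, this forces $\mathbf b=\pm\mathbf e_r$. By induction, all five directions are uniquely defined, and $\boldsymbol\vartheta_r=\mathbf e_r$ in the normalization of Remark 2.1. $\square$

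## 4. Related Methods and Open Problems

The gap in Akritas (2016) follows his relation (21). That relation compares two directions conditionally on three radial variables, and the comparison is then taken to hold unconditionally. Averaging it, however, compares predictors that still use the radial variables. In standardized coordinates, those variables determine the length of the projection of $\mathbf X$ on $\mathcal M(\mathbf B)$. Information about this length is what makes $X_1$ useful in Theorem 2, so the conditioning hides its advantage. His result for normal covariates is unaffected, and case (i) above uses the same independence as his proof.

Changing signs on the orthogonal complement of the index space is an established device in dimension reduction. Li, Zha and Chiaromonte (2005, proof of Theorem 2.1) use it to locate the eigenvectors of their contour regression matrix, and use a separate assumption to order the eigenvalues. Part 1 of Theorem 1 applies the device to the minimizers in (2). The work closest in aim is that of Yin, Li and Cook (2008), who extract directions successively under elliptical covariates, using an information criterion. Symmetric dependence, which condition (ii) excludes, is also a familiar obstacle for sliced inverse regression; see Cook and Weisberg (1991).

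Case (iii) uses the principle that randomizing an observation cannot improve it (Blackwell, 1953). Its representation of $T_r$ by independent random coefficients reflects known properties of normal–inverse Wishart mixtures; cf. Dawid (1981). The Fourier step in Corollary 2.1 is standard; see Bierens (1982).

Two questions are not settled here. The first is which elliptical laws, besides the normal and the $t$, give $V_m\subset\mathcal M(\mathbf B)$ for every MI model satisfying (A). The second is how to carry out the deletion rule of Corollary 2.1 with estimated directions.
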